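# A necessary and sufficient Mercer theorem on noncompact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when a Mercer kernel on a noncompact domain is the sum of a series $\sum_i\lambda_i\phi_i(x)\phi_i(y)$ with positive coefficients and $L^2$-orthonormal functions. Earlier theorems obtain such a series from a complete system of eigenfunctions of the integral operator. We show that this spectral condition is necessary when the operator is bounded, but can be dropped when it is unbounded. In the unbounded case the series can be chosen to give an orthonormal basis of the reproducing kernel Hilbert space and to satisfy the eigenvalue equations up to errors whose squares have an arbitrarily slowly growing sum. This bound is optimal. We also find all possible coefficient sequences.

*Keywords:* Mercer kernel; Reproducing kernel Hilbert space; Unbounded integral operator; Continuous spectrum

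## 1. Introduction

Let $X$ be a separable metric space and $K:X\times X\to\mathbf R$ a Mercer kernel, that is, a continuous, symmetric, positive semidefinite function. Write $K_x=K(x,\cdot)$. The reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ contains the span of the $K_x$ as a dense subspace and satisfies [3]

$$f(x)=\langle f,K_x\rangle_K,\qquad f\in\mathcal H_K,\ x\in X.\tag{1.1}$$

It is separable, and its elements are continuous. Let $\mu$ be a $\sigma$-finite Borel measure that is nondegenerate, meaning positive on nonempty open sets. Write $L^2=L^2(X,\mu)$.

A *Mercer expansion* of $K$ is a finite or countable representation

$$K(x,y)=\sum_i\lambda_i\phi_i(x)\phi_i(y),\qquad x,y\in X,\tag{1.2}$$

where $\lambda_i>0$ and the $\phi_i$ are continuous and orthonormal in $L^2$. We call it a *Mercer basis* if, in addition, $\{\sqrt{\lambda_i}\phi_i\}$ is an orthonormal basis of $\mathcal H_K$. Such bases are useful in learning theory because they are orthogonal both for the least squares error and for the RKHS penalty [5].

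For compact $X$ and finite $\mu$, Mercer's theorem [10,5] produces a Mercer basis from the eigenfunctions of

$$L_Kg(x)=\int_XK(x,y)g(y)\,d\mu(y).\tag{1.3}$$

Sun [14, Theorems 2 and 3] proved the same on a class of $\sigma$-compact domains, under three assumptions:

- **(A1)** $K_x\in L^2$ for all $x$.
- **(A2)** The operator (1.3) is bounded and positive on $L^2$, with range in $C(X)$.
- **(A3)** Countably many orthonormal eigenfunctions with positive eigenvalues span $(\ker L_K)^\perp$.

The spanning property in (A3) is implicit in [14], where it is used in equation (2.11).

Carmeli, De Vito and Toigo [4] showed that $L_K$ is bounded exactly when $\mathcal H_K\subset L^2$, and represented $K$ by a spectral integral in that case. Steinwart and Scovel [13] treated measurable kernels whose RKHS is compactly embedded in $L^2$. They proved that the eigenfunction series represents $K$ everywhere exactly when the embedding is injective; see also [6]. Novitskii and Romanov [11] considered certain unbounded Carleman operators on the half-line, obtaining an integral in general and a series when the operator is diagonal. In all these results the series comes from a complete system of eigenfunctions.

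Our purpose is to decide for every pair $(K,\mu)$ whether (1.2) is possible. The answer depends on the space

$$\mathcal V=\mathcal H_K\cap L^2 .$$

- If $\mathcal V$ is not dense in $\mathcal H_K$, there is no Mercer expansion.
- If $\mathcal V=\mathcal H_K$, then (A1) and (A2) hold, and an expansion exists exactly when (A3) holds.
- If $\mathcal V$ is a proper dense subspace, **a Mercer basis always exists**, even when $L_K$ has no eigenfunctions.

The first two cases are elementary. The third is the main result and, to our knowledge, is new. In particular, if (A1) holds and (A2) fails, then Sun's series and orthonormal basis exist with no spectral hypothesis.

In the presence of continuous spectrum the $\phi_i$ cannot all be eigenfunctions of $L_K$. Theorem 1 shows how close they can come. One can arrange that $L_Kg_i=\lambda_i\phi_i$ with $\sum_i\|g_i-\phi_i\|_2^2$ diverging as slowly as desired, whereas convergence is impossible. If closeness to eigenfunctions is not required, the possible coefficient sequences in the third case are exactly the unbounded positive sequences (Theorem 3).

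As an application, the inverse multiquadric $(1+|x-y|^2)^{-\alpha}$ has a Mercer expansion for Lebesgue measure on $\mathbf R^n$ if and only if $\alpha\le n/2$.

## 2. Mercer theorem without spectral assumptions

In this section we prove the results just described. Section 3 expresses their hypotheses through the integral (1.3).

Let $J:\mathcal V\subset\mathcal H_K\to L^2$ be the inclusion. It is injective because $\mu$ is nondegenerate. By (1.1), a sequence converging in both $\mathcal H_K$ and $L^2$ has the same limit in both, so $J$ is closed.

Suppose that $\mathcal V$ is dense in $\mathcal H_K$. Then

$$T=J^*J,\qquad L_K=JJ^*$$

are nonnegative self-adjoint operators in $\mathcal H_K$ and $L^2$, respectively [8]. Explicitly,

$$L_Kg=h\iff h\in\mathcal V\ \text{ and }\ \langle f,g\rangle_2=\langle f,h\rangle_K\ \text{ for all }f\in\mathcal V.\tag{2.1}$$

Taking $f=K_x$ shows that this definition agrees with (1.3) whenever $K_x\in L^2$. The polar decomposition gives

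$$J=UT^{1/2},\qquad J^*=T^{1/2}U^*,\qquad L_K=UTU^*,\tag{2.2}$$

where $U$ is an isometry of $\mathcal H_K$ onto $(\ker L_K)^\perp$. The operator $T$ is injective. By the closed graph theorem, $T$ and $L_K$ are bounded exactly when $\mathcal V=\mathcal H_K$. We call a self-adjoint operator *pure point* if its eigenvectors span a dense subspace.

The *defects* of a Mercer expansion are

$$\Delta_i=\inf\{\|g-\phi_i\|_2:\ L_Kg=\lambda_i\phi_i\},\qquad \inf\emptyset=\infty.$$

A finite infimum is attained, since the solutions form a closed affine subspace. Thus $\Delta_i=0$ exactly when $L_K\phi_i=\lambda_i\phi_i$.

We begin with the standard description of kernel expansions by Parseval frames [12], together with the Dini argument used in [14].

**Lemma 1.** *A countable family of functions satisfies $K(x,y)=\sum_if_i(x)f_i(y)$ for all $x,y$ if and only if $f_i\in\mathcal H_K$ and*

$$\sum_i\langle f,f_i\rangle_K^2=\|f\|_K^2,\qquad f\in\mathcal H_K.$$

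*In that case $\|f_i\|_K\le1$, every $f\in\mathcal H_K$ equals $\sum_i\langle f,f_i\rangle_Kf_i$, and the series for $K$ converges absolutely and uniformly on products of compact sets.*

**Proof.** Given the expansion, $K_x\mapsto(f_i(x))_i$ extends to an isometry $Z:\mathcal H_K\to\ell^2$. By (1.1), $Z^*$ maps the $i$th coordinate vector to $f_i$. Hence $f_i\in\mathcal H_K$, $\|f_i\|_K\le1$ and $Zf=(\langle f,f_i\rangle_K)_i$. Both identities follow from $Z^*Z=I$. For the converse, polarize and insert $K_x,K_y$.

Dini's theorem gives uniform convergence of $\sum_if_i(x)^2$ on compact sets. The Cauchy–Schwarz inequality then gives the last assertion. □

**Lemma 2.** *Suppose that $K$ has a Mercer expansion.*

(i) *The space $\mathcal V$ is dense, and $\mathcal V=\mathcal H_K$ if and only if $\{\lambda_i\}$ is bounded.*

(ii) *If $\{\lambda_i\}$ is bounded or $\sum_i\Delta_i^2<\infty$, then $L_K\phi_i=\lambda_i\phi_i$ for all $i$, and $L_K$ vanishes on $\{\phi_i\}^\perp$. In particular, $L_K$ is pure point.*

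**Proof.** By Lemma 1, $\phi_i\in\mathcal V$, and each $f\in\mathcal H_K$ satisfies

$$f=\sum_ia_i\phi_i\ \text{ in }\mathcal H_K,\qquad a_i=\lambda_i\langle f,\phi_i\rangle_K,\qquad\sum_ia_i^2/\lambda_i=\|f\|_K^2.\tag{2.3}$$

So $\mathcal V$ is dense. If $\{\lambda_i\}$ is bounded, then $(a_i)\in\ell^2$, and hence $f\in L^2$. Conversely, if $J$ is bounded, then $1=\|\phi_i\|_2^2\le\|J\|^2/\lambda_i$. This proves (i).

For (ii), let $f\in\mathcal V$. If $\sum\Delta_i^2<\infty$, choose $g_i$ attaining $\Delta_i$. By (2.1),

$$a_i=\langle f,\phi_i\rangle_2+\langle f,g_i-\phi_i\rangle_2 ,$$

which is square summable. Under either hypothesis, therefore, the series in (2.3) also converges to $f$ in $L^2$. Hence $\langle f,\phi_i\rangle_2=\lambda_i\langle f,\phi_i\rangle_K$ for all $f\in\mathcal V$, which says that $L_K\phi_i=\lambda_i\phi_i$. Moreover, a function orthogonal in $L^2$ to all $\phi_i$ is orthogonal to $\mathcal V$, so it lies in $\ker L_K$. □

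The next three lemmas contain the main construction. In them, $T$ is any injective, unbounded, nonnegative self-adjoint operator in a separable real Hilbert space $H$, and $S=T^{-1}$. We write $u\otimes u$ for the operator $f\mapsto\langle f,u\rangle u$.

Fix positive numbers $\omega_n\to\infty$ with $\omega_n\le\sqrt n$. For a sequence $c$, put

$$\|c\|_\omega=\sup_I\frac1{\omega_{|I|}}\sum_{i\in I}|c_i|,$$

where $I$ runs over nonempty finite sets of indices. This norm is at most $\|c\|_{\ell^1}/\inf_n\omega_n$, and its finiteness implies $c_i\to0$. Also,

$$\|c\|_{\ell^1}\le M,\quad\|c\|_{\ell^\infty}\le\eta\quad\Longrightarrow\quad\|c\|_\omega\le\sup_n\frac{\min(n\eta,M)}{\omega_n}.\tag{2.4}$$

For fixed $M$, the right side tends to $0$ with $\eta$.

Let $\{e_i\}$ be an orthonormal basis of $H$ with linear span $\mathcal P$. Let $s_i>0$, and define $\Sigma$ on $\mathcal P$ by $\Sigma e_i=s_ie_i$. We call the system $(e_i,s_i)$ *admissible* if

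$$\mathcal P\subset D(T),\qquad T\mathcal P=\mathcal P,\qquad \Sigma\le S\ \text{ on }\mathcal P.$$

For such a system set

$$c_i=\frac{\langle Se_i,e_i\rangle}{s_i}-1\ge0,\qquad d_i=1-s_i\langle Te_i,e_i\rangle .$$

If $f\in\mathcal P$ and $y=Tf$, then

$$\langle y,f\rangle^2\le\langle\Sigma y,y\rangle\langle\Sigma^{-1}f,f\rangle\le\langle y,f\rangle\langle\Sigma^{-1}f,f\rangle.$$

Thus $T\le\Sigma^{-1}$ on $\mathcal P$. Equivalently, for finite sums,

$$\Big\|T^{1/2}\sum_ia_i\sqrt{s_i}\,e_i\Big\|^2\le\sum_ia_i^2.\tag{2.5}$$

It follows that $d_i\ge0$. Since $T$ is unbounded, it also follows that $\inf_is_i=0$.

Our aim is to make every $d_i$ vanish while keeping $c$ small. The starting point is a one-sided version of the Weyl–von Neumann–Kuroda construction [9; 8, Chapter X].

**Lemma 3.** *There is an admissible system with $\|c\|_\omega<1$.*

**Proof.** Decompose $H$ into the spectral subspaces of $S$ for the intervals $[2^l,2^{l+1})$, $l\in\mathbf Z$. Multiplying $S$ and the $s_i$ by the same constant does not change $c$. By the triangle inequality, it therefore suffices to treat an operator with $1\le S\le2$ and obtain $\|c\|_\omega\le\varepsilon$ for a given $\varepsilon>0$.

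Let $\{h_n\}$ be a dense sequence and $F_0=\{0\}$. Given a finite-dimensional space $F_{n-1}$, put

$$E_n=F_{n-1}+SF_{n-1}+S^{-1}F_{n-1}+\mathbf Rh_n.$$

Partition $[1,2]$ into $m$ intervals of length $1/m$, with spectral projections $Q_1,\dots,Q_m$. Let $F_n=\sum_lQ_lE_n\supset E_n$, let $P_n$ be the orthogonal projection onto $F_n$, and put $B_n=(I-P_n)SP_n$.

The space $F_n$ is invariant under each $Q_l$, and $S$ is within $1/m$ of a linear combination of the $Q_l$. Hence $\|B_n\|\le1/m$. Also $\operatorname{rank}B_n\le m\dim E_n$. Since $B_n^2=0$, we have $|B_n+B_n^*|=|B_n|+|B_n^*|$. Therefore

$$C_n=B_n+B_n^*+|B_n|+|B_n^*|$$

satisfies $0\le C_n\le2/m$ and $\operatorname{tr}C_n\le2\dim E_n$. By (2.4), we can choose $m$ so large that $\|C_n\|\le2^{-n-1}$ and the diagonal of $C_n$ in every orthonormal basis has $\omega$-norm at most $\varepsilon2^{-n-1}$.

Let $G_n=F_n\ominus F_{n-1}$. As $SF_n\subset F_{n+1}$, the operator $S$ is block tridiagonal for the decomposition $\bigoplus G_n$. Its off-diagonal blocks are $B_n:G_n\to G_{n+1}$ and their adjoints. The operators $|B_n|$ and $|B_n^*|$ are block diagonal. Consequently,

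$$\Sigma=S-\sum_{n\ge1}C_n$$

is block diagonal, and $1/2\le\Sigma\le S$.

Diagonalize each block to obtain $(e_i,s_i)$. The span of the $e_i$ is $\bigcup F_n$, which is invariant under $S$ and $S^{-1}$. Finally, $c_i\le2\sum_n\langle C_ne_i,e_i\rangle$, so $\|c\|_\omega\le\varepsilon$. □

The key step uses the unboundedness of $T$ to decrease one $d_j$ at the expense of one distant $c_k$.

**Lemma 4.** *Let $(e_i,s_i)$ be admissible with $c_i\to0$. Let $j\le n$ and $\beta,\eta>0$. There are an index $k>n$ and an admissible system $(e_i',s_i')$ such that*

$$\sum_{i\ne k}\big(\|e_i'-e_i\|+|s_i'-s_i|+|c_i'-c_i|\big)<\eta,$$

$$c_k'<\beta c_j+\eta,\qquad d_j'<\frac{d_j}{1+\beta d_j}+\eta.$$

**Proof.** Put $y=Te_j$. Choose a finite set $I\ni j$ such that $y\in E:=\operatorname{span}\{e_i:i\in I\}$. Decreasing the $s_i$, $i\in I$, preserves admissibility and changes $c_i,d_i$ continuously. We may thus assume that these $s_i$ are distinct and that $d:=d_j>0$.

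Let $C=S-\Sigma\ge0$ on $\mathcal P$. Then $Cy=e_j-\Sigma y\in E$ and $\langle Cy,e_j\rangle=d$. Hence $q:=\langle Cy,y\rangle>0$. Define

$$u=q^{-1/2}Cy,\qquad v=\Sigma^{-1}u=q^{-1/2}(e_j/s_j-y),\qquad\kappa=1+\langle u,v\rangle=\frac d{qs_j}.$$

The operator $C_0=C-u\otimes u$ is nonnegative by the Cauchy–Schwarz inequality, and $C_0y=0$. These formulas give

$$\langle u,e_j\rangle^2=\kappa ds_j,\qquad y=\frac{e_j-\langle u,e_j\rangle v/\kappa}{s_j},\tag{2.6}$$

$$\langle C_0v,v\rangle=\frac{\langle C_0e_j,e_j\rangle}{qs_j^2}=\frac{\kappa c_j}d-\kappa^2.\tag{2.7}$$

Set $\rho=1+\beta d$ and $\theta=(\beta d/(\kappa\rho))^{1/2}$. For $k>n$ with $k\notin I$, put

$$\tau=\sqrt{s_k},\qquad u'=u+\tau\theta e_k,\qquad\Sigma'=\Sigma+u\otimes u-u'\otimes u'.$$

Then

$$S=\Sigma'+u'\otimes u'+C_0\ge\Sigma'\quad\text{on }\mathcal P.\tag{2.8}$$

All limits below are taken along indices $k\to\infty$ for which $\tau\to0$. Along them,

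$$\langle Se_k,e_k\rangle\to0,\qquad\tau^{-2}\langle C_0e_k,e_k\rangle=c_k\to0.\tag{2.9}$$

For $i\notin I\cup\{k\}$ we have $\Sigma'e_i=s_ie_i$, and we keep these pairs. On $E\oplus\mathbf Re_k$, the matrix of $\Sigma'$ is

$$\begin{pmatrix}\Sigma|_E&-\tau\theta u\\-\tau\theta u^{\mathsf T}&\tau^2(1-\theta^2)\end{pmatrix}.$$

Its limit $\Sigma|_E\oplus0$ has simple eigenvalues. We can therefore label its orthonormal eigenvectors and its eigenvalues so that $\|e_i'-e_i\|\to0$ and $s_i'-s_i\to0$ for $i\in I\cup\{k\}$. By (2.9), $c_i'\to c_i$ for $i\in I$. This gives the first estimate.

The vector $e_k'$ is proportional to $e_k+\tau z$ for some $z\in E$. The two rows of the eigenvalue equation yield

$$z=\theta(\Sigma|_E-s_k')^{-1}u\to\theta v,\qquad\frac{s_k'}{\tau^2}=1-\theta^2-\theta\langle u,z\rangle\to1-\theta^2\kappa=\frac1\rho.$$

In particular, all $s_i'$ are eventually positive. The new basis also spans $\mathcal P$, so the new system is admissible by (2.8).

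Put $p=z+e_k/\tau$. Then $\langle u',p\rangle\to\theta\kappa$. By (2.9), $\langle C_0p,p\rangle\to\theta^2\langle C_0v,v\rangle$. Using (2.8) and (2.7), we obtain

$$c_k'=\frac{\tau^2\big(\langle u',p\rangle^2+\langle C_0p,p\rangle\big)}{s_k'\,\|e_k+\tau z\|^2}\longrightarrow\frac{\rho\theta^2\kappa c_j}d=\beta c_j.$$

It remains to estimate $d_j'$. The vector $w=v/\kappa+\theta e_k/\tau$ satisfies

$$(\Sigma+u\otimes u)w=u',\qquad\langle u',w\rangle=1-\frac1{\kappa\rho},\qquad\Sigma'w=\frac{u'}{\kappa\rho}.$$

Let $a=\langle u',e_j'\rangle$. Then $a\to\langle u,e_j\rangle$ and $\langle w,e_j'\rangle=a/(\kappa\rho s_j')$. For $y'=(e_j'-aw)/s_j'$, we have $(S-C_0)y'=e_j'$.

By (2.6), the component of $y'$ in $E$ tends to $y$, and its component along $e_k$ is $O(1/\tau)$. Since $C_0y=0$, (2.9) implies $\langle C_0y',y'\rangle\to0$. Expanding $\|T^{1/2}e_j'-S^{1/2}y'\|^2\ge0$ gives

$$\langle Te_j',e_j'\rangle\ge2\langle e_j',y'\rangle-\langle Sy',y'\rangle=\langle e_j',y'\rangle-\langle C_0y',y'\rangle.$$

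Therefore

$$d_j'\le\frac{a^2}{\kappa\rho s_j'}+s_j'\langle C_0y',y'\rangle\longrightarrow\frac d\rho,$$

again by (2.6). This proves Lemma 4. □

**Lemma 5.** *There are an orthonormal basis $\{e_i\}$ of $H$, contained in $D(T^{1/2})\cap D(S^{1/2})$, and numbers $s_i>0$ such that the vectors $\sqrt{s_i}\,T^{1/2}e_i$ are orthonormal and*

$$\sum_{i\in I}\Big(\frac{\|S^{1/2}e_i\|^2}{s_i}-1\Big)\le\omega_{|I|}\quad\text{for every nonempty finite set }I.\tag{2.10}$$

**Proof.** Let $\mathcal A$ be the set of admissible systems with $\|c\|_\omega<1$. It is nonempty by Lemma 3. Take a system in $\mathcal A$, indices $j\le n$, and $\varepsilon>0$. We claim that some system in $\mathcal A$ has $d_j<\varepsilon$ and has its first $n$ pairs within $\varepsilon$ of the given ones.

Put $M=2/\varepsilon$ and $b=M(c_j+1)$. By (2.4), choose $N$ so large that a sequence with $N$ entries equal to $b/N$, and all others zero, has $\omega$-norm less than $(1-\|c\|_\omega)/2$.

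Apply Lemma 4 successively $N$ times, with $\beta=M/N$ and a small $\eta<1/N$. Increase $n$ at each step, so that the indices $k$ are distinct. Throughout, the condition $c_i\to0$ persists, and the $j$th entry of $c$ stays below its initial value plus $1$.

The final sequence $c$ is bounded termwise by the sum of three sequences: the initial one, a sequence with $N$ entries $b/N$, and a sequence of $\ell^1$-norm at most $2N\eta$. Its $\omega$-norm is therefore less than $1$ for small $\eta$. The first $n$ pairs have moved by at most $N\eta$.

The map $t\mapsto t/(1+\beta t)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and its $N$th iterate is $t/(1+Mt)<1/M$. Hence the final $d_j$ is less than $\varepsilon/2+N\eta$. Taking $\eta$ small proves the claim.

Let $\mathcal Z$ be the closure of $\mathcal A$ in the completely metrizable space $(H\times(0,\infty))^{\mathbf N}$. The functions $\|T^{1/2}f\|$ and $\|S^{1/2}f\|$, set equal to $\infty$ outside their domains, are lower semicontinuous on $H$. Every system in $\mathcal Z$ is therefore orthonormal and satisfies (2.5) and (2.10).

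Fix a dense sequence $\{h_j\}$ in $H$. For $j,m\in\mathbf N$, consider the two subsets of $\mathcal Z$ defined by

$$s_j\|T^{1/2}e_j\|^2>1-\frac1m,\qquad\qquad\operatorname{dist}\big(h_j,\operatorname{span}\{e_i\}\big)<\frac1m .$$

The first is open by lower semicontinuity and dense by the claim. The second is open and contains $\mathcal A$. By Baire's theorem, some system belongs to all these sets.

For this system $\{e_i\}$ is complete, and the $p_i=\sqrt{s_i}\,T^{1/2}e_i$ are unit vectors. By (2.5), $\|p_i\pm p_j\|^2\le2$ for $i\ne j$. Hence $\langle p_i,p_j\rangle=0$. □

We now return to the kernel and prove the main theorem.

**Theorem 1.** *Suppose that $\mathcal V$ is a proper dense subspace of $\mathcal H_K$. For every sequence of positive numbers $\omega_n\to\infty$, there is a Mercer basis of $K$ such that*

$$\sum_{i\in I}\Delta_i^2\le\omega_{|I|}\quad\text{for every nonempty finite set }I.\tag{2.11}$$

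*The series (1.2) converges absolutely and uniformly on products of compact sets. The estimate is optimal: unless $L_K$ is pure point, every Mercer expansion of $K$ has $\sum_i\Delta_i^2=\infty$.*

**Proof.** Replace $\omega_n$ by $\min(\omega_n,\sqrt n)$ and apply Lemma 5 to $T=J^*J$. Put

$$\lambda_i=1/s_i,\qquad\phi_i=\sqrt{s_i}\,e_i,\qquad g_i=\sqrt{\lambda_i}\,US^{1/2}e_i.$$

By (2.2), the $\phi_i$ are orthonormal in $L^2$. The functions $\sqrt{\lambda_i}\phi_i=e_i$ form an orthonormal basis of $\mathcal H_K$. Lemma 1 gives (1.2) with the stated convergence.

Also by (2.2), $J^*g_i=\sqrt{\lambda_i}\,e_i=\lambda_i\phi_i\in\mathcal V$. Thus $L_Kg_i=\lambda_i\phi_i$ and $\langle g_i,\phi_i\rangle_2=\lambda_i\|\phi_i\|_K^2=1$. Consequently,

$$\Delta_i^2\le\|g_i-\phi_i\|_2^2=\|g_i\|_2^2-1=\frac{\|S^{1/2}e_i\|^2}{s_i}-1,$$

and (2.11) follows from (2.10). Optimality is Lemma 2(ii). □

This yields the full characterization.

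**Theorem 2.** *The following are equivalent.*

(i) *$K$ has a Mercer expansion.*

(ii) *$K$ has a Mercer basis.*

(iii) *$\mathcal V$ is dense in $\mathcal H_K$, and $L_K$ is unbounded or pure point.*

*If $\mathcal V$ is dense and $L_K$ is pure point, bounded or not, then every orthonormal eigenbasis of $(\ker L_K)^\perp$ gives a Mercer basis. If $L_K$ is also bounded, there are no other Mercer expansions.*

**Proof.** Suppose that $L_K$ is pure point, and let $\{\phi_i\}$ be such an eigenbasis. By (2.2), the $e_i=U^*\phi_i$ form an orthonormal basis of $\mathcal H_K$, with $Te_i=\lambda_ie_i$ and $Je_i=\sqrt{\lambda_i}\phi_i$. Lemma 1 shows that this is a Mercer basis.

Together with Theorem 1, this proves that (iii) implies (ii). Clearly (ii) implies (i). Lemma 2 shows that (i) implies (iii), and also gives the last assertion. □

In the bounded case, then, the coefficients are determined by $K$ and $\mu$. To find the possible coefficients in the unbounded case, we use a second construction. It exploits subspaces meeting the domain of an unbounded operator trivially, a device going back to von Neumann, Van Daele and Schmüdgen; see [2].

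Say that a nonnegative self-adjoint operator $T$ *attains* a positive sequence $\{\nu_i\}$ if some orthonormal basis $\{e_i\}\subset D(T^{1/2})$ satisfies

$$\langle T^{1/2}e_i,T^{1/2}e_j\rangle=\nu_i\delta_{ij}.$$

**Lemma 6.** *Consider unbounded nonnegative self-adjoint operators in separable real Hilbert spaces.*

(i) *Any two such operators attain a common sequence.*

(ii) *If such an operator is injective and has unbounded inverse, it attains every unbounded positive sequence.*

**Proof.** Let $T$ be such an operator. Write

$$\mathcal D=D(T^{1/2}),\qquad t(f,g)=\langle T^{1/2}f,T^{1/2}g\rangle,\qquad R(f)=t(f,f)/\|f\|^2.$$

We choose the basis one vector at a time. At each stage the chosen vectors are orthonormal and $t$-orthogonal, and their span $F$ satisfies $F\cap D(T)=\{0\}$. Put

$$W=\{f\in\mathcal D:\langle f,e\rangle=t(f,e)=0\text{ for all }e\in F\},\qquad W_0=W\cap(F+D(T)).$$

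Appending any unit vector of $W\setminus W_0$ preserves these conditions. The space $W$ has finite codimension in $\mathcal D$. We need three further facts.

First, $W$ is dense in $F^\perp$. Indeed, if $h\perp W$, then $\langle\cdot,h\rangle$ is a linear combination of the finitely many functionals defining $W$. So there are $v_1,v_2\in F$ with $\langle f,h\rangle=\langle f,v_1\rangle+t(f,v_2)$ for all $f\in\mathcal D$. This forces $v_2\in D(T)$. Hence $v_2=0$ and $h\in F$.

Second, $W_0\ne W$, so $W\setminus W_0$ is also dense in $F^\perp$. To see this, take infinitely many mutually orthogonal spectral subspaces on which $T$ is unbounded, and choose a vector of $\mathcal D\setminus D(T)$ in each. These vectors are independent modulo $D(T)$. Thus $F+D(T)$ has infinite codimension in $\mathcal D$ and cannot contain $W$.

Third, $R$ is unbounded on $W\cap D(T)$. For each $L$, the vectors of $D(T)$ with spectral support in $[L,\infty)$ form an infinite-dimensional space, which meets $W$ nontrivially.

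These facts permit two kinds of step.

*Step A.* Let $h\in F^\perp$ be a unit vector and $0<\eta<1$. Choose $v\in W\setminus W_0$ with $\|v-h\|<\eta/4$. For any $\nu>R(v)$, choose $z\in W\cap D(T)$ with $\|z\|=\eta/4$ and $R(v+z)>\nu$. The segment from $v$ to $v+z$ lies in $W\setminus W_0$ and contains a point where $R=\nu$. Normalizing it gives a new vector $e$ with $t(e,e)=\nu$ and $\|e-h\|<\eta$.

*Step B,* under the hypothesis of (ii). Let $\nu>0$ be arbitrary. The spectral subspace for $[0,\nu/2]$ is infinite-dimensional. Hence there are $z_0,z_1\in W\cap D(T)$ with $R(z_0)<\nu<R(z_1)$. These inequalities persist after adding to both vectors the same small nonzero multiple of a vector of $W\setminus W_0$. The segment joining the resulting vectors lies in $W\setminus W_0$. It supplies a new unit vector $e$ with $t(e,e)=\nu$.

Let $\{h_n\}$ be a dense sequence. Apply Step A to the normalized projection of $h_n$ onto $F^\perp$, or to any unit vector of $F^\perp$ if that projection vanishes. This makes the distance from $h_n$ to the new span less than $1/n$, and allows any sufficiently large value of $\nu$. Doing this for all $n$ ensures completeness.

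For (i), perform these steps for both operators, using the same large $\nu$ each time. For (ii), alternate Step A, using a sufficiently large unused term of the given sequence, with Step B, using the first unused term. □

**Theorem 3.** *Suppose that $\mathcal V$ is a proper dense subspace of $\mathcal H_K$. A positive sequence is the coefficient sequence of a Mercer expansion of $K$ if and only if it is unbounded. All such sequences occur for Mercer bases if and only if*

$$\inf\{\|f\|_2:f\in\mathcal V,\ \|f\|_K=1\}=0.\tag{2.12}$$

**Proof.** Unboundedness is necessary by Lemma 2. Conversely, let $\{\lambda_i\}$ be positive and unbounded. Apply Lemma 6(i) to $T=J^*J$ and to $\operatorname{diag}(\lambda_i)$ in $\ell^2$. We obtain numbers $\nu_k>0$ and orthonormal bases $\{e_k\}$ of $\mathcal H_K$ and $\{(u_{ki})_i\}_k$ of $\ell^2$. The functions $\psi_k=e_k/\sqrt{\nu_k}$ are orthonormal in $L^2$, and

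$$\sum_i\lambda_iu_{ki}u_{li}=\nu_k\delta_{kl}.$$

Hence $Ze_k=(\sqrt{\lambda_i/\nu_k}\,u_{ki})_i$ defines an isometry $Z:\mathcal H_K\to\ell^2$. Let $f_i$ be the image under $Z^*$ of the $i$th coordinate vector. By Lemma 1, $K(x,y)=\sum_if_i(x)f_i(y)$. Moreover,

$$\phi_i:=f_i/\sqrt{\lambda_i}=\sum_ku_{ki}\psi_k\quad\text{in }\mathcal H_K.$$

The columns of the orthogonal matrix $(u_{ki})$ are orthonormal. These series therefore converge in $L^2$ as well, and the $\phi_i$ are orthonormal there.

If (2.12) holds, then $T^{-1}$ is unbounded. Lemma 6(ii) then gives a Mercer basis with the prescribed coefficients. If the infimum is $m>0$, every Mercer basis has $\lambda_i=\|\sqrt{\lambda_i}\phi_i\|_2^2\ge m^2$, so not every unbounded sequence occurs. □

The expansions of Theorem 3 need not satisfy (2.11). For those of Theorem 1, assumption (A1) turns the defects into pointwise bounds.

**Corollary 1.** *Suppose that (A1) holds and $\mathcal H_K\not\subset L^2$. For every $\varepsilon>0$ there is a Mercer basis such that*

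$$\Big|\int_XK(x,y)\phi_i(y)\,d\mu(y)-\lambda_i\phi_i(x)\Big|\le\Delta_i\|K_x\|_2,\qquad x\in X,\tag{2.13}$$

*where $\sup_i\Delta_i\le\varepsilon$ and $\sum_i\Delta_i^p<\infty$ for every $p>2$.*

**Proof.** The space $\mathcal V$ contains all $K_x$, so it is dense. Apply Theorem 1 with $\omega_n=\varepsilon^2(1+\log n)$. The $n$th largest of the $\Delta_i^2$ is at most $\omega_n/n$, which gives the assertions about $\Delta_i$. If $g_i$ attains $\Delta_i$, the left side of (2.13) equals $|\langle K_x,\phi_i-g_i\rangle_2|$ by (2.1). □

## 3. The integral operator and the space $\mathcal H_K\cap L^2$

We now show how to recognize the three cases. The propositions in this section use standard facts about closed operators. Quadratic forms and unbounded embeddings associated with kernels are also studied in [1,7].

Let $\mathcal C$ consist of the functions in $L^2$ that vanish outside some set of finite measure on which $K(x,x)$ is bounded. Since $X$ is an increasing union of such sets, $\mathcal C$ is dense in $L^2$. Define

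$$Q(g)=\int_X\int_XK(x,y)g(x)g(y)\,d\mu(x)\,d\mu(y),\qquad g\in\mathcal C.$$

**Proposition 1.** *The space $\mathcal V$ is dense in $\mathcal H_K$ if and only if $Q$ is closable. In that case $L_K$ is the self-adjoint operator associated with the closure of $Q$. Every Mercer expansion satisfies*

$$Q(g)=\sum_i\lambda_i\langle g,\phi_i\rangle_2^2,\qquad g\in\mathcal C.\tag{3.1}$$

**Proof.** For $g\in\mathcal C$, the Bochner integral $Ag=\int_Xg(y)K_y\,d\mu(y)$ exists in $\mathcal H_K$. It satisfies

$$\|Ag\|_K^2=Q(g),\qquad\langle f,Ag\rangle_K=\int_Xfg\,d\mu\quad(f\in\mathcal H_K).$$

The last functional of $g$ is $L^2$-bounded exactly when $f\in L^2$, as one sees by testing it on truncations of $f$. Thus $A^*=J$.

A densely defined operator is closable exactly when its adjoint is densely defined. This proves the equivalence. The closure of $A$ is then $J^*$, and the form $\|J^*g\|_K^2$ is associated with $JJ^*$. Finally, (3.1) is Lemma 1 applied to $f=Ag$. □

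By (3.1), the functions in any Mercer expansion are exact eigenfunctions of a self-adjoint operator whose form extends $Q$, namely $\sum_i\lambda_i\phi_i\otimes\phi_i$. A bounded form has only one closed extension, while an unbounded closable form has many. This accounts for the difference between the two cases.

The next equivalence is essentially contained in [4].

**Proposition 2.** *We have $\mathcal V=\mathcal H_K$ if and only if (A1) and (A2) hold. Hence Theorems 1 and 3 apply whenever (A1) holds and (A2) fails. In particular, they apply if (A1) holds and*

$$\sup_{x:\,K(x,x)>0}\frac{\|K_x\|_2^2}{K(x,x)}=\infty.\tag{3.2}$$

**Proof.** If $\mathcal V=\mathcal H_K$, then (A1) holds and $J$ is bounded. By (2.1), the operator (1.3) equals $JJ^*$, which is bounded and positive with range in $\mathcal H_K\subset C(X)$.

Conversely, if (1.3) is bounded, so is the operator $A$ in the preceding proof. Then $J=A^*$ is defined on all of $\mathcal H_K$.

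Finally, (A1) makes $\mathcal V$ dense, and (3.2) makes $J$ unbounded. □

## 4. Examples

We first settle the question for all translation invariant kernels with Lebesgue measure.

**Example 1.** *Let $\mu$ be Lebesgue measure on $\mathbf R^n$, and let*

$$K(x,y)=\int_{\mathbf R^n}e^{\mathrm i\xi\cdot(x-y)}\,d\sigma(\xi),$$

*where $\sigma$ is a finite symmetric positive measure. Then $K$ has a Mercer expansion if and only if $d\sigma=w(\xi)\,d\xi$, where $w$ is essentially unbounded or takes only countably many values outside a null set.*

**Proof.** The map $F\mapsto f$, with $f(x)=\int e^{\mathrm i\xi\cdot x}F(\xi)\,d\sigma(\xi)$, identifies complex $L^2(\sigma)$ isometrically with the complexification of $\mathcal H_K$. By Plancherel's theorem, $f\in L^2$ exactly when the measure $F\sigma$ has a square integrable density. Such an $F$ vanishes almost everywhere for the singular part of $\sigma$. So $\mathcal V$ is not dense if that part is nonzero.

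If $d\sigma=w\,d\xi$, then $\|f\|_2^2=(2\pi)^n\int w|F|^2\,d\sigma$. Hence $\mathcal V$ is dense, and $T$ is multiplication by $(2\pi)^nw$. The two alternatives say respectively that $T$ is unbounded and that it is pure point. Apply (2.2) and Theorem 2. □

**Example 2.** *For Lebesgue measure on $\mathbf R^n$ and $\alpha>0$, the kernel $(1+|x-y|^2)^{-\alpha}$ has a Mercer expansion if and only if $\alpha\le n/2$. In that range every unbounded positive sequence is the coefficient sequence of a Mercer basis, although $L_K$ has no eigenfunctions.*

**Proof.** From $(1+|x|^2)^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty t^{\alpha-1}e^{-t-t|x|^2}\,dt$ we obtain

$$w(\xi)=\frac{(4\pi)^{-n/2}}{\Gamma(\alpha)}\int_0^\infty t^{\alpha-n/2-1}e^{-t-|\xi|^2/(4t)}\,dt.$$

This function is positive and decreases strictly to $0$ as $|\xi|$ increases. So the Fourier multiplier $L_K$ has no eigenfunctions, and (2.12) holds. By monotone convergence, $w$ is unbounded exactly when $\alpha\le n/2$. Apply Example 1 and Theorem 3. □

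For instance, there are continuous functions $\phi_k$, orthonormal in $L^2(\mathbf R)$, with

$$\frac1{\sqrt{1+(x-y)^2}}=\sum_{k=1}^\infty k\,\phi_k(x)\phi_k(y),$$

absolutely and locally uniformly on $\mathbf R^2$. When $n/4<\alpha\le n/2$, the norm $\|K_x\|_2$ is finite and independent of $x$. Corollary 1 then gives a Mercer basis satisfying the eigenvalue equations up to arbitrarily small errors, uniformly on $\mathbf R^n$.

Finally, we revisit the Gaussian kernel, which was treated in [14] for measures with a square integrable density.

**Example 3.** *Let $K(x,y)=e^{-|x-y|^2/c^2}$ on $\mathbf R^n$ with $c>0$, and let $d\mu=(1+|x|)^a\,dx$ with $a\in\mathbf R$. Then $K$ has a Mercer basis if and only if $a\ne0$.*

**Proof.** For $a=0$, the density $w$ is a Gaussian. It is bounded and its level sets are null, so Example 1 excludes an expansion. It also shows that $\mathcal H_K$ embeds boundedly in $L^2(dx)$.

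For $a<0$, the weight tends to $0$ at infinity. Hence $J$ is the norm limit of the operators $f\mapsto f\mathbf 1_{\{|x|\le r\}}$ as $r\to\infty$. These are Hilbert–Schmidt because $K(x,x)=1$. So $L_K$ is compact, and Theorem 2 applies.

For $a>0$, assumption (A1) holds, and

$$\|K_x\|_2^2\ge e^{-2/c^2}\mu\{y:|y-x|\le1\}\longrightarrow\infty\qquad(|x|\to\infty).$$

Proposition 2 and Theorem 1 give a Mercer basis. □

The example in [14] covers $a<-n/2$, and the theory of compact embeddings covers $a<0$. The range $a>0$ is supplied by Theorem 1.
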